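# On a minimax theorem at generically measurable cardinals and its application to Fremlin's problem DU

Claude

*Autonomous unpublished manuscript*

## 1. Preliminaries.

Nikaidô [1] obtained Mazur's theorem from a game: the convex combination which approximates a weakly adherent point is a mixed strategy of the minimizing player. We ask when this player can restrict himself to *equal* weights on *distinct* pure strategies. Schreier's example [2] shows that he cannot always do so if the pure strategies are countable in number. For larger sets of strategies, the combinatorial form of the question is Fremlin's problem DU [3], which we now recall.

Let $0<\varepsilon<1$. A family $\mathcal F$ of finite subsets of a set $\Gamma$ is *$\varepsilon$-filling* if it is closed under taking subsets and every finite $A\subset\Gamma$ contains a member of $\mathcal F$ with at least $\varepsilon|A|$ elements. A set is *homogeneous* if all its finite subsets belong to $\mathcal F$. We write $P(\kappa,\lambda)$ for the statement that every $\frac12$-filling family on $\kappa$ has a homogeneous set of cardinality $\lambda$. The problem asks for which cardinals this is true.

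Our subject is the case of uncountable $\lambda$, and the main result (Theorem 4) is the following.

*Let $\lambda$ be an uncountable cardinal, and suppose that there is a measurable cardinal above it. Then there is a generic extension, with the same cardinals up to $\lambda^+$, in which $P(\kappa,\lambda)$ holds if and only if $\kappa\ge\lambda^{++}$.*

Thus it is consistent, relative to a measurable cardinal, that every filling family on $\aleph_3$ has an uncountable homogeneous set while some filling family on $\aleph_2$ has none. The positive results known to us before concerned cardinals $\kappa$ at least as large as a weakly inaccessible one, definable families, or models without the axiom of choice.

In §§2–4 we work in ZFC under a hypothesis $(M_\lambda)$ on the set $\Gamma$. We derive from it a minimax theorem and a Mazur theorem with equal weights, and then the existence of homogeneous sets. Forcing is used only in §5.

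Let $\lambda$ be an infinite cardinal. We say that $\Gamma$ *satisfies $(M_\lambda)$* if there are a nonempty partially ordered set $Q$, whose elements are called conditions, and proper filters $D_q$ $(q\in Q)$ on $\Gamma$ with the following properties.

(I) Every decreasing sequence of conditions of length at most $\lambda$ has a lower bound.

(II) $D_q$ contains the complement of each point and is closed under intersections of $\lambda$ sets. If $r\le q$, then $D_q\subset D_r$.

(III) If $Z\subset\Gamma$ and $Z\notin D_q$, then $\Gamma\setminus Z\in D_r$ for some $r\le q$.

This is a form of generic measurability. If $r\le q$, we call $r$ a *strengthening* of $q$. Tuples of conditions are ordered coordinatewise. By restricting the filters, we see that $(M_\lambda)$ survives the removal of a countable set from $\Gamma$.

Linear spaces are real, and $\mathfrak c=2^{\aleph_0}$. Nikaidô's minimax theorem will be used in the following form.

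(N) *Let $X$ be a nonempty compact convex set in a Hausdorff topological linear space, let $K_\beta$ $(\beta\in B)$ be continuous concave real functions on $X$, and let $\sigma$ be real. Suppose that every finite convex combination of the $K_\beta$ with positive rational weights has maximum at least $\sigma$. Then some $x\in X$ satisfies $K_\beta(x)\ge\sigma$ for all $\beta$.*

Indeed, the assumption extends to real weights by continuity. Theorem 1 of [1], applied to $X$ and the simplex over a finite subset of $B$, shows that the closed sets $\{K_\beta\ge\sigma\}$ have the finite intersection property.

## 2. A minimax theorem with equal weights.

Throughout this section $\Gamma$ satisfies $(M_\lambda)$. For $H\subset\Gamma^m$ with $m\ge1$, and $\gamma\in\Gamma$, put
$$H(\gamma)=\{t\in\Gamma^{m-1}:(\gamma,t)\in H\}.$$
Sections by longer initial tuples are defined in the same way. The set $\Gamma^0$ consists of the empty tuple.

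By induction on $m$ we define when $H\subset\Gamma^m$ is *thick*, and when it is *thin*, at a tuple $\mathbf q\in Q^m$.

* For every $m$, $H$ is thin at $\mathbf q$ if it is thick at no $\mathbf r\le\mathbf q$.
* For $m=0$, $H$ is thick if it is nonempty.
* For $m\ge1$, $H$ is thick at $(q,\mathbf q)\in Q\times Q^{m-1}$ if
$$\{\gamma: H(\gamma)\text{ is not thin at }\mathbf r\}\in D_q\qquad\text{for every }\mathbf r\le\mathbf q. \tag{1}$$

The two properties exclude each other, and each persists under strengthening. Every tuple has a strengthening which *decides* $H$, that is, at which $H$ is thick or thin.

We first show that thin sets can be avoided along a sequence of length $\lambda$. Tuples indexed by a subset of an ordered set are always written in increasing order of the indices.

**LEMMA 1.** *Let $q_\alpha$ $(\alpha<\lambda)$ be conditions. For each nonempty finite $F\subset\lambda$, let $\mathcal H_F$ be a family of at most $\lambda$ subsets of $\Gamma^{|F|}$, each thin at $(q_\alpha)_{\alpha\in F}$. Then there are distinct points $\gamma_\alpha$ $(\alpha<\lambda)$ such that $(\gamma_\alpha)_{\alpha\in F}\notin H$ for all $F$ and all $H\in\mathcal H_F$.*

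PROOF. If a set $H$ is thin at $(q,\mathbf q)$, then (1) fails. By (III), there is $(r,\mathbf r)\le(q,\mathbf q)$ such that
$$\{\gamma:H(\gamma)\text{ is thin at }\mathbf r\}\in D_r. \tag{2}$$

We choose the points by recursion. Along the way we strengthen the conditions without changing their names. At the beginning of stage $\alpha$ we require the following, for all $F$ and all $H\in\mathcal H_F$:

$(*)$ the section of $H$ by $(\gamma_\beta)_{\beta\in F,\ \beta<\alpha}$ is thin at $(q_\beta)_{\beta\in F,\ \beta\ge\alpha}$.

This is given for $\alpha=0$. At a limit stage we take lower bounds in each remaining coordinate by (I). Since $F$ is finite, $(*)$ persists.

At stage $\alpha$, list the pairs $(F,H)$ with $\alpha\in F$ and $H\in\mathcal H_F$ in a sequence of length at most $\lambda$. Apply (2) in turn to their sections in $(*)$, replacing the conditions concerned by $(r,\mathbf r)$ each time. Take lower bounds at limits and at the end.

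We obtain at most $\lambda$ sets of the form (2), and all of them belong to $D_{q_\alpha}$ for the final value of $q_\alpha$. By (II), they have a common point $\gamma_\alpha$ different from the earlier points. Now $(*)$ holds at $\alpha+1$: by (2) when $\alpha\in F$, and by persistence otherwise.

Once $\alpha>\max F$, the section in $(*)$ is a thin subset of $\Gamma^0$, hence empty. This is the assertion. ∎

Thick sets, on the other hand, contain all sufficiently sparse finite configurations. A family of sets is called *linear* if any two of its members have at most one common point.

**LEMMA 2.** *Let $V$ be a finite linearly ordered set, let $q_v$ $(v\in V)$ be conditions, and let $\mathcal E$ be a linear family of nonempty subsets of $V$. For each $e\in\mathcal E$, let $H_e\subset\Gamma^{|e|}$ be thick at $(q_v)_{v\in e}$. Then there is an injection $\varphi:V\to\Gamma$ such that $(\varphi(v))_{v\in e}\in H_e$ for all $e\in\mathcal E$.*

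PROOF. We define $\varphi$ in increasing order, again strengthening the conditions as we go. Let $H'_e$ be the section of $H_e$ by the values of $\varphi$ already chosen on $e$. We require that $H'_e$ be thick at the conditions of the remaining points of $e$.

Let $v$ be the next point. For $e\ni v$, let $\mathbf q_e$ be the tuple of conditions at the points of $e$ after $v$. By (1), each of the finitely many sets
$$\{\gamma:H'_e(\gamma)\text{ is not thin at }\mathbf q_e\}\qquad(e\ni v)$$
belongs to $D_{q_v}$. Let $\varphi(v)$ be a common point of these sets which has not yet been used. Then $H'_e(\varphi(v))$ is thick at some $\mathbf r_e\le\mathbf q_e$.

By linearity, the sets $e\setminus\{v\}$ with $e\ni v$ are pairwise disjoint. We may therefore replace all the $\mathbf q_e$ by the $\mathbf r_e$ at once. For the sets $e$ which omit $v$, the requirement persists.

At the end every $H'_e$ is a thick subset of $\Gamma^0$, hence nonempty. ∎

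**THEOREM 1.** *Let $\Gamma$ satisfy $(M_\lambda)$, let $X$ be as in* (N), *and let $K(x,\gamma)$ be a real pay-off on $X\times\Gamma$ which is continuous and concave in $x$. Put*
$$\sigma=\inf_A\ \max_{x\in X}\ \frac1{|A|}\sum_{\gamma\in A}K(x,\gamma), \tag{3}$$
*where $A$ runs over the nonempty finite subsets of $\Gamma$. Then there is an $x\in X$ such that $K(x,\gamma)\ge\sigma$ for at least $\lambda$ points $\gamma$.*

PROOF. We may suppose that $\sigma>-\infty$. For positive rational weights $w=(w_1,\dots,w_m)$ with sum $1$, put
$$H_w=\Big\{(\gamma_1,\dots,\gamma_m):\ \max_{x}\sum_{i}w_iK(x,\gamma_i)<\sigma\Big\}.$$
We claim that $H_w$ is thin at every tuple. Otherwise it is thick at some $(q_1,\dots,q_m)$. Here $m\ge2$, since for $m=1$ the set $H_w$ is empty by (3).

Choose positive integers $d_i$ such that $d_iw_i$ has a value $c$ independent of $i$. Let $G=\prod_i\{1,\dots,d_i\}$. For $z\in G$, let $z^{(i)}$ be $z$ with its $i$-th coordinate deleted, and put
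$$e_z=\{(i,z^{(i)}):1\le i\le m\},\qquad V=\bigcup_{z\in G}e_z.$$
The sets $e_z$ are distinct and form a linear family, because two of the $z^{(i)}$ determine $z$. A point $(i,u)$ of $V$ lies in exactly $d_i$ of them.

Order $V$ so that the first coordinate is nondecreasing, and give $(i,u)$ the condition $q_i$. Lemma 2 provides an injection $\varphi$ which carries every $e_z$ to a tuple in $H_w$. With $A=\varphi(V)$ we have
$$\sum_{z\in G}\sum_{i=1}^m w_iK\big(x,\varphi(i,z^{(i)})\big)=c\sum_{\gamma\in A}K(x,\gamma).$$
The same count with $1$ in place of $K$ gives $|G|=c|A|$. So the arithmetic mean of the $K(\cdot,\gamma)$ over $A$ is an average of finitely many functions with maximum less than $\sigma$. This contradicts (3) and proves the claim.

Now apply Lemma 1 to arbitrary conditions, letting $\mathcal H_F$ consist of the sets $H_w$ with $m=|F|$. We get distinct $\gamma_\alpha$ $(\alpha<\lambda)$ such that the functions $K(\cdot,\gamma_\alpha)$ satisfy the assumption of (N). The conclusion of (N) proves the theorem. ∎

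## 3. Mazur's theorem with equal weights.

**THEOREM 2.** *Let $\Gamma$ satisfy $(M_\lambda)$, let $(x_\gamma)_{\gamma\in\Gamma}$ be a bounded family in a normed space $E$, and let $a\in E$. Suppose that for each $f\in E^*$ and $\eta>0$, fewer than $\lambda$ indices satisfy $f(x_\gamma-a)\ge\eta$. Then there are distinct indices $\gamma_1,\gamma_2,\dots$ such that*
$$\Big\|\frac{x_{\gamma_1}+\dots+x_{\gamma_N}}N-a\Big\|\longrightarrow0 .$$

For example, the assumption on the family holds with $\lambda=\aleph_1$ and $a=0$ if each functional vanishes on all but countably many $x_\gamma$.

PROOF. Apply Theorem 1 to the pay-off $f(x_\gamma-a)$, where $f$ runs over the unit ball of $E^*$ with its weak* topology. If the number (3) were positive, the resulting functional would contradict our assumption. Hence
$$\inf_A\Big\|\frac1{|A|}\sum_{\gamma\in A}x_\gamma-a\Big\|=0. \tag{4}$$

This remains true after any countable set is removed from $\Gamma$. So for each $k$, outside any countable set, there are uncountably many disjoint sets $A$ for which the norm in (4) is less than $1/k$. Infinitely many of them have the same size $n_k$. For $k=1,2,\dots$ we retain an infinite sequence of such sets of size $n_k$, disjoint from all those retained earlier, and call them sets of kind $k$.

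List the elements of $m_1$ sets of kind $1$, one set after another, then those of $m_2$ sets of kind $2$, and so on, where $m_k\ge kn_{k+1}$. Let $\gamma_i$ be the $i$-th term, let $k(i)$ be the kind of its set, and put $C=\sup_\gamma\|x_\gamma-a\|$. If $k(N)\ge2$, then $N\ge(k(N)-1)\,n_{k(N)}$. Treating the complete sets and the last, possibly incomplete, set separately, we find
$$\frac1N\Big\|\sum_{i\le N}(x_{\gamma_i}-a)\Big\|\le\frac1N\sum_{i\le N}\frac1{k(i)}+\frac{C}{k(N)-1}.$$
The right side tends to zero. ∎

## 4. Homogeneous sets of filling families.

A filling family defines a game in which the maximizing player chooses a probability measure on the compact space of homogeneous sets. Theorem 1 supplies a measure under which $\lambda$ points each have probability at least $\varepsilon$. For uncountable $\lambda$ this is not enough, since uncountably many compact sets of measure at least $\varepsilon$ may have no uncountable subfamily with a common point. We shall instead find a large homogeneous set of *conditions*, and choose the points afterwards.

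**THEOREM 3.** *Let $\Gamma$ satisfy $(M_\lambda)$, where $\lambda\le\mathfrak c$ or $\lambda^{\aleph_0}=\lambda$. Then, for every $\varepsilon>0$, every $\varepsilon$-filling family on $\Gamma$ has a homogeneous set of cardinality $\lambda$.*

The arithmetical assumption is automatic for $\lambda<\aleph_\omega$, because $\aleph_n^{\aleph_0}=\max(\aleph_n,\mathfrak c)$. The proof needs three lemmas, of which the first is purely finite.

**LEMMA 3.** *Let $n\ge1$ and $0<\eta<1$. Let $V$ be the union of disjoint sets $V_1,\dots,V_n$ of a common, sufficiently large size $N$. Then there is a linear family $\mathcal E$ of nonempty subsets of $V$, each meeting every $V_i$ at most once, with the following property. If $\emptyset\ne I\subset\{1,\dots,n\}$, and $s\subset V$ satisfies*
$$|s\cap V_i|\ge\eta N\qquad(i\in I), \tag{5}$$
*then $s$ contains a member of $\mathcal E$ of type $I$, that is, one which meets exactly the $V_i$ with $i\in I$.*

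PROOF. We treat the sets $I$ in turn, choosing for each at most $T=\lceil2nN\eta^{-n}\rceil$ members of type $I$.

At any step, form a set $e$ by taking one point from each $V_i$ $(i\in I)$, uniformly and independently. It contains a given pair of points with probability at most $N^{-2}$. So it has two points in common with an earlier member with probability at most $2^nTn^2N^{-2}$, which is at most $\eta^n/2$ for large $N$. On the other hand, $e$ lies in a given set $s$ satisfying (5) with probability at least $\eta^n$.

Consider the sets $s$ which satisfy (5) and contain no member of type $I$ so far. By averaging, some $e$ preserves linearity and lies in a proportion at least $\eta^n/2$ of these sets. We add it to the family. After at most $T$ steps no such $s$ remains, since $2^{nN}(1-\eta^n/2)^T<1$. ∎

From now on $\Gamma$ satisfies $(M_\lambda)$ and $\mathcal F$ is an $\varepsilon$-filling family on $\Gamma$. For $m\ge1$ put
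$$R_m=\{(\gamma_1,\dots,\gamma_m)\in\Gamma^m:\{\gamma_1,\dots,\gamma_m\}\notin\mathcal F\}.$$
A tuple $\mathbf q\in Q^m$ will be called *rejected* if $R_m$ is thick at it, and *accepted* if $R_m$ is thin at it.

**LEMMA 4.** *For any conditions $q_1,\dots,q_n$, not necessarily distinct, there is a set $J\subset\{1,\dots,n\}$ with $|J|\ge\varepsilon n$ such that $(q_i)_{i\in I}$ is rejected for no nonempty $I\subset J$.*

PROOF. Take $\eta>0$ so small that the interval $[(\varepsilon-\eta)n,\varepsilon n)$ contains no integer, and take $V$ and $\mathcal E$ from Lemma 3. Order $V$ so that $V_1<\dots<V_n$, and give each point of $V_i$ the condition $q_i$. Keep only those members of $\mathcal E$ for whose type $I$ the tuple $(q_i)_{i\in I}$ is rejected. By Lemma 2, there is an injection $\varphi:V\to\Gamma$ such that $\varphi(e)\notin\mathcal F$ for every member $e$ which was kept.

Since $\mathcal F$ is $\varepsilon$-filling, there is $s\subset V$ with $|s|\ge\varepsilon nN$ and $\varphi(s)\in\mathcal F$. Put
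$$J=\{i:|s\cap V_i|\ge\eta N\}.$$
Then $|s|\le|J|N+\eta nN$, so $|J|\ge\varepsilon n$ by the choice of $\eta$. If some nonempty $I\subset J$ gave a rejected tuple, $s$ would contain a member $e$ which was kept. But then $\varphi(e)\subset\varphi(s)$ would belong to $\mathcal F$. ∎

Lemma 4 refers to one ordering of the conditions, and we shall need all orderings. Given a family of conditions $(q_\beta)$, call a set of indices *free* if $(q_{\beta_1},\dots,q_{\beta_m})$ is rejected for no finite sequence $\beta_1,\dots,\beta_m$ of distinct elements of the set.

**LEMMA 5.** *Let $(q_\beta)_{\beta\in F}$ be a finite family of conditions, and let $w$ be a probability on $F$ with positive rational weights. Then $w(F')\ge\varepsilon$ for some free $F'\subset F$.*

PROOF. Write down a finite list of indices in which $\beta$ occurs with frequency $w_\beta$, and repeat this list $k$ times. Apply Lemma 4 to the corresponding sequence of conditions. Let $F_i$ be the set of indices which occur in the $i$-th period at a position belonging to $J$. The proportion of that period occupied by $J$ is at most $w(F_i)$, so
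$$\varepsilon k\le\sum_{i=1}^k w(F_i).$$

If a set $F'$ equals $F_i$ for at least $|F|$ values of $i$, then it is free. Indeed, any sequence of distinct elements of $F'$ can be read off at increasing positions of $J$, one position from each of these periods. Hence at most $|F|2^{|F|}$ of the periods have a set $F_i$ which is not free, and
$$\varepsilon k\le k\max\{w(F'):F'\text{ free}\}+|F|2^{|F|}.$$
Divide by $k$ and let $k\to\infty$. ∎

PROOF OF THEOREM 3. If $\lambda\le\mathfrak c$, put $\theta=\omega$. Otherwise let $\theta$ be the least cardinal with $2^\theta>\lambda$. In both cases $\omega\le\theta\le\lambda$, and $\{0,1\}^\alpha$ has at most $\lambda$ elements for every $\alpha<\theta$.

We choose conditions $q_t$ for $t\in\{0,1\}^\alpha$ by recursion on $\alpha\le\theta$. First let $q_t$ be a lower bound of the conditions at the proper initial segments of $t$. Then, if $\alpha<\theta$, strengthen the conditions of this level until every finite sequence of distinct nodes of the level gives an accepted or a rejected tuple. There are at most $\lambda$ such sequences, so (I) allows this.

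Finitely many distinct elements of $\{0,1\}^\theta$ already differ below some level $\alpha<\theta$. Consequently:

$(**)$ every finite sequence of distinct elements of $\{0,1\}^\theta$ gives an accepted or a rejected tuple.

We claim that $\{0,1\}^\theta$ has a free subset of cardinality $\lambda$.

*Case 1: $\lambda\le\mathfrak c$.* By Lemma 5, each level $\{0,1\}^k$ has a free subset $F_k$ with at least $\varepsilon2^k$ elements. For $n\le k$, let $F_{k,n}$ be the set of their restrictions to length $n$. It has at least $\varepsilon2^n$ elements. It is also free, because a rejected tuple remains rejected when each node is replaced by an extension in $F_k$.

Pass to a subsequence of the $k$ along which $F_{k,n}$ is eventually constant for each $n$, say equal to $T_n$. The clopen sets
$$C_n=\{b\in\{0,1\}^\omega:b|n\in T_n\}$$
decrease, and they have measure at least $\varepsilon$ for the usual product measure. Their intersection is a closed set of positive measure, so it has cardinality $\mathfrak c$. Finitely many distinct points of it have distinct restrictions in some $T_n$. The tuple at these restrictions is not rejected, hence it is accepted, and the same is then true of the tuple at the points themselves. Thus the intersection is free.

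*Case 2: $\lambda>\mathfrak c$ and $\lambda^{\aleph_0}=\lambda$.* Take $B\subset\{0,1\}^\theta$ of cardinality $\lambda^+$. The free subsets of $B$ form a compact subspace $\Omega$ of $\{0,1\}^B$, and the sets $U_b=\{S\in\Omega:b\in S\}$ are clopen. Apply (N) to the weak* compact convex set of Radon probabilities $\mu$ on $\Omega$ and to the functions $\mu\mapsto\mu(U_b)$. Lemma 5 verifies the assumption with $\sigma=\varepsilon$, by means of Dirac measures. We obtain a probability $\mu$ with $\mu(U_b)\ge\varepsilon$ for every $b\in B$.

By Maharam's theorem [4], every probability algebra embeds, with preservation of measure, in the measure algebra of some product $\{0,1\}^I$. Represent $U_b$ there by a Borel set depending on a countable set $I_b$ of coordinates. Since $\lambda^{\aleph_0}=\lambda$, the $\Delta$-system lemma gives $\lambda^+$ indices $b$ for which the pairwise intersections of the $I_b$ all equal one countable set $I_0$.

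The conditional probability of the $b$-th set, given the coordinates in $I_0$, is a Borel function on $\{0,1\}^{I_0}$. There are at most $\mathfrak c$ such functions. So it is the same function $g\ge0$ for all $b$ in a set $B'$ of $\lambda^+$ of these indices. Conditional independence gives
$$\mu\Big(\bigcap_{b\in F}U_b\Big)=\int g^{|F|}\ge\varepsilon^{|F|}>0$$
for every nonempty finite $F\subset B'$. Each such $F$ is therefore contained in a free set, and $B'$ is free.

This proves the claim. Enumerate a free set without repetition as $(b_\alpha)_{\alpha<\lambda}$. By $(**)$, $R_{|F|}$ is thin at $(q_{b_\alpha})_{\alpha\in F}$ for every nonempty finite $F\subset\lambda$. Lemma 1, with $\mathcal H_F=\{R_{|F|}\}$, gives $\lambda$ distinct points of $\Gamma$ all of whose finite subsets belong to $\mathcal F$. ∎

Theorem 3 yields a transfinite form of a theorem of Elton [5]. That theorem gives, for every $\delta>0$, a constant $c>0$ with the following property. If $x_1,\dots,x_n$ have norm at most $1$, and the average of $\|\sum\pm x_i\|$ over all signs is at least $\delta n$, then some set $s$ of at least $cn$ indices satisfies
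$$\Big\|\sum_{i\in s}a_ix_i\Big\|\ge c\sum_{i\in s}|a_i|\qquad\text{for all real }a_i. \tag{6}$$

**COROLLARY.** *Let $\Gamma$ and $\lambda$ be as in Theorem 3, let $\delta>0$, and let $(x_\gamma)_{\gamma\in\Gamma}$ lie in the unit ball of a Banach space. Suppose that, for each finite $A\subset\Gamma$, the average of $\|\sum_{\gamma\in A}\pm x_\gamma\|$ over all signs is at least $\delta|A|$. Then some subfamily is equivalent to the unit vector basis of $\ell_1(\lambda)$.*

Indeed, the finite sets $s\subset\Gamma$ satisfying (6) form a $c$-filling family, and a homogeneous set of cardinality $\lambda$ indexes the required subfamily.

## 5. Problem DU at successor cardinals.

It remains to realize $(M_\lambda)$ at $\lambda^{++}$, together with a counterexample at $\lambda^+$. Both constructions are standard in kind, and we give the verifications. For the elementary facts on forcing used here, see [6].

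**LEMMA 6.** *Let $\lambda$ be infinite and let $\tau>\lambda$ be measurable. After the Lévy collapse $\mathrm{Col}(\lambda^+,<\tau)$, the cardinal $\tau$ is $\lambda^{++}$ and satisfies $(M_\lambda)$.*

PROOF. Write $L$ for this forcing, $W$ for the ground model, and $G$ for the generic filter. The forcing adds no $\lambda$-sequences of elements of $W$, preserves the cardinals up to $\lambda^+$, and makes $\tau$ equal to $\lambda^{++}$.

Let $j:W\to M$ be the embedding given by a normal measure on $\tau$. It fixes each element of $L$, and $j(L)=L\times Q$, where $Q$ is the part of the collapse on the interval $[\tau,j(\tau))$. Since $M$ is closed under $\lambda$-sequences in $W$, and $L$ adds none, $Q$ satisfies (I) in $W[G]$.

For any $Q$-generic filter $G'$ over $W[G]$, the map $j$ extends canonically to an elementary embedding $j^*:W[G]\to M[G\times G']$ with critical point $\tau$. In $W[G]$ put
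$$D_q=\{Z\subset\tau:\ q\text{ forces }\tau\in j^*(Z)\}.$$
These are proper filters, and they grow under strengthening. The map $j^*$ fixes the points of $\tau$ and commutes with intersections of $\lambda$ sets, which gives (II). If $q$ does not force $\tau\in j^*(Z)$, some $r\le q$ forces $\tau\in j^*(\tau\setminus Z)$. This is (III). ∎

**LEMMA 7.** *Let $\nu$ be an uncountable cardinal. There is a ccc forcing of cardinality $\nu$ after which $\mathfrak c\ge\nu$ and $P(\nu,\aleph_1)$ fails. The failure persists in any further extension which has the same reals and the same cardinals up to $\nu$.*

PROOF. Order the clopen subsets of $\{0,1\}^\omega$ of measure greater than $\frac12$ by inclusion. Force with the finite support product of $\nu$ copies of this countable set; this amounts to adding $\nu$ Cohen reals. The intersection $K_\gamma$ of the generic filter in coordinate $\gamma$ is compact and has measure at least $\frac12$.

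Each $x\in\{0,1\}^\omega$ belongs to the extension generated by countably many coordinates. The clopen sets omitting $x$ are dense in the ordering, so $x\notin K_\gamma$ for every other coordinate $\gamma$. Thus each point lies in only countably many of the $K_\gamma$. This remains so as long as no reals are added.

Let $\mathcal F$ consist of the finite $s\subset\nu$ with $\bigcap_{\gamma\in s}K_\gamma\ne\emptyset$. For finite $A\subset\nu$, the function $\sum_{\gamma\in A}1_{K_\gamma}$ has integral at least $|A|/2$, so $\mathcal F$ is $\frac12$-filling. By compactness, the $K_\gamma$ indexed by a homogeneous set have a common point. Every homogeneous set is therefore countable. ∎

**THEOREM 4.** *Let $\lambda$ be an uncountable cardinal, and suppose that there is a measurable cardinal above $\lambda$. Then there is a generic extension, with the same cardinals up to $\lambda^+$, in which $\mathfrak c=\lambda^+$ and the following hold.*

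(a) *The cardinal $\lambda^{++}$ satisfies $(M_\lambda)$. For every $\varepsilon>0$, each $\varepsilon$-filling family on $\lambda^{++}$ has a homogeneous set of cardinality $\lambda$.*

(b) *For every uncountable cardinal $\lambda'\le\lambda$ and every cardinal $\kappa$, the relation $P(\kappa,\lambda')$ holds if and only if $\kappa\ge\lambda^{++}$.*

PROOF. Let $\tau>\lambda$ be measurable. First force as in Lemma 7 with $\nu=\lambda^+$. By the theorem of Lévy and Solovay [7], a measurable cardinal remains measurable after a forcing of smaller cardinality. So we may next collapse $\tau$ as in Lemma 6.

The collapse adds no $\lambda$-sequences, and in particular no reals. Before it, the reals had cardinality at least $\lambda^+$ and less than $\tau$. Hence $\mathfrak c=\lambda^+$ in the final model. As $\lambda\le\mathfrak c$, Lemma 6 and Theorem 3 give (a).

By Lemma 7, $P(\lambda^+,\aleph_1)$ fails in this model. Since $P(\kappa,\lambda')$ is preserved when $\kappa$ is increased or $\lambda'$ is decreased, (b) follows. ∎

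**COROLLARY.** *If ZFC is consistent with a measurable cardinal, then $P(\aleph_m,\aleph_n)$ is independent of ZFC for all integers $n\ge1$ and $m\ge n+2$.*

It holds in the model of Theorem 4 for $\lambda=\aleph_n$, and it fails in the model of Lemma 7 for $\nu=\aleph_m$.

A large continuum is not needed for the positive half. Suppose that the ground model satisfies GCH, that $\lambda$ has uncountable cofinality, and that we perform only the collapse. Then GCH is preserved and $\lambda^{\aleph_0}=\lambda$, so Theorem 3 again gives $P(\lambda^{++},\lambda)$.

## Notes and References

Fremlin [3] observed that $P(\aleph_0,\aleph_0)$ fails, and that $P(\aleph_1,\aleph_1)$ fails under CH. Lemma 7 is the adaptation of the latter example to Cohen reals. He also obtained the consistency of $P(\mathfrak c,\aleph_0)$ from large cardinals. Apter and Džamonja [8] treated Ramsey cardinals and models without choice; see also [9] and [10] for related notions of density. Dodos and Kanellopoulos [11] found perfect homogeneous sets for definable filling families on the Cantor set. The limiting argument in Case 1 of Theorem 3 is theirs, applied here to conditions instead of points. The passage from weights to a measure in Case 2 goes back to Kelley [12], and the $\Delta$-system argument which follows it is standard.

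The filters of Lemma 6 are due to Laver and to Galvin, Jech and Magidor [13]. Working with a colour which is dense in a product of positive sets is a known device for colourings of pairs; see [14] and [15]. Lemma 3 is a probabilistic construction in the manner of Erdős and Hajnal [16]. What is added here is the pair of Lemmas 1 and 2 for relations of all finite arities, and the observation that linear configurations suffice both to equalize weights and to transfer the filling property from points to conditions.

Theorems 1–3 depend on $(M_\lambda)$, and Theorem 4 is a consistency result. We have not shown that a large cardinal is necessary for its conclusion. Nor have we decided whether $P(\aleph_2,\aleph_1)$ can hold in some other model.

[1] H. Nikaidô, On a minimax theorem and its applications to functional analysis, J. Math. Soc. Japan, 5 (1953).

[2] J. Schreier, Ein Gegenbeispiel zur Theorie der schwachen Konvergenz, Studia Math., 2 (1930).

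[3] D. H. Fremlin, Problem DU, note, University of Essex, version of 30 September 2009.

[4] D. Maharam, On homogeneous measure algebras, Proc. Nat. Acad. Sci. U.S.A., 28 (1942).

[5] J. Elton, Sign-embeddings of $l_1^n$, Trans. Amer. Math. Soc., 279 (1983).

[6] T. Jech, Set Theory, third edition, Springer (2003).

[7] A. Lévy and R. M. Solovay, Measurable cardinals and the continuum hypothesis, Israel J. Math., 5 (1967).

[8] A. W. Apter and M. Džamonja, Some remarks on a question of D. H. Fremlin regarding $\varepsilon$-density, Arch. Math. Logic, 40 (2001).

[9] M. Džamonja and G. Plebanek, Generalisations of $\varepsilon$-density, Acta Univ. Carolin. Math. Phys., 44 (2003).

[10] M. Džamonja, Ramsey methods and the problem DU, CRM Barcelona Publications, 7 (2011).

[11] P. Dodos and V. Kanellopoulos, On filling families of finite subsets of the Cantor set, arXiv:0805.2031 (2008).

[12] J. L. Kelley, Measures on Boolean algebras, Pacific J. Math., 9 (1959).

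[13] F. Galvin, T. Jech and M. Magidor, An ideal game, J. Symbolic Logic, 43 (1978).

[14] D. Raghavan and S. Todorcevic, Proof of a conjecture of Galvin, Forum Math. Pi, 8 (2020).

[15] M. Hrušák, S. Shelah and J. Zhang, More Ramsey theory for highly connected monochromatic subgraphs, arXiv:2305.00882 (2023).

[16] P. Erdős and A. Hajnal, On chromatic number of graphs and set-systems, Acta Math. Acad. Sci. Hungar., 17 (1966).
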